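\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bB}{{\bar B}}
\newcommand{\vc}{v_{\rm cvx}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{A sharp rank threshold for convexifying the metric projection in low-rank relaxations of mixed-binary quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

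\begin{abstract}
The low-rank augmented Lagrangian method of Hou, Tang and Toh repeatedly projects onto an algebraic variety defined by $m$ linear equations on the rows of a matrix and one spherical constraint per binary variable. They proved that this nonconvex projection reduces to a convex problem in some neighborhood of each regular point. In this work, we show that neither regularity nor locality is needed once $m$ zero columns are appended to the matrix: a semidefinite program then gives the exact projection of every matrix. Wherever the earlier theorem applies, the new columns stay zero and the same point is returned, and we give an explicit radius for that theorem. The number $m$ is optimal. When the columns of the continuous variables have full row rank, so that every point is regular, the projection can be approximated to any accuracy in polynomial time with $m$ additional columns and is strongly NP-hard with $m-1$. Without additional columns, it is NP-hard even for a single cardinality constraint and a tangent step of inverse polynomial length from a binary point.
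\end{abstract}

\noindent{\bf keywords:} metric projection, semidefinite programming, algebraic variety, rank bound, NP-hardness\\[3pt]
{\bf Mathematics subject classification:} 90C22, 90C26, 90C60

\section{Introduction}

\subsection{Mixed-binary quadratic programs and the variety $\M_r$}

The starting point of this paper is the mixed-binary quadratic program
\begin{equation}
\min\left\{x^\top Qx+2q^\top x:\
\begin{array}{l}
Ax=b,\ x\in\R^n_+,\ x_i\in\{0,1\}\ \ (i\in B),\\
x_ix_j=0\ \ ((i,j)\in\mathcal E)
\end{array}\right\},\tag{MBQP}
\end{equation}
where $A\in\R^{m\times n}$ has full row rank, $\emptyset\neq B\subseteq[n]$, and $\mathcal E$ is a set of index pairs. Its doubly nonnegative relaxation gives strong bounds, but has on the order of $n^2$ variables and constraints. Hou, Tang and Toh \cite{HTT} solve that relaxation by a rank-adaptive augmented Lagrangian method called RNNAL. After a Burer--Monteiro factorization \cite{BM}, each subproblem is posed on the variety
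\begin{equation}
\M_r:=\left\{R\in\R^{n\times r}:\ AR=be_1^\top,\ \|R_i\|^2=R_{i1}\ \ (i\in B)\right\},
\end{equation}
where $R_i$ is the $i$-th row of $R$. A point of $\M_r$ is \emph{regular} if the gradients of these constraints are linearly independent there, and \emph{singular} otherwise. Singular points occur in applications. For instance, if $B=[n]$ and $m\ge1$, then $xe_1^\top$ is singular for every binary solution $x$ of $Ax=b$.

\subsection{Metric projection onto $\M_r$}

Each inner iteration of RNNAL returns to $\M_r$ through the metric projection. Let $e$ be the all-ones vector. The substitution $U=2R-ee_1^\top$ doubles all distances and turns $\M_r$ into
\begin{equation}
\cS_0:=\left\{U\in\R^{n\times r}:\ AU=C,\ \|U_i\|=1\ \ (i\in B)\right\}
\end{equation}
with $C=(2b-Ae)e_1^\top$. We use these coordinates throughout and allow any $C\in\R^{m\times r}$. For $V\in\R^{n\times r}$, consider the generalized geometric median problem
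\begin{equation}\label{GM}
\min_{\Theta\in\R^{m\times r}}\ G(\Theta):=\sum_{i\in B}\|(V+A^\top\Theta)_i\|+\frac12\sum_{i\notin B}\|(V+A^\top\Theta)_i\|^2-\ip{C}{\Theta}.\tag{GM}
\end{equation}
We say that \eqref{GM} \emph{succeeds} at $V$ if it has a minimizer $\Theta$ with $(V+A^\top\Theta)_i\neq0$ for all $i\in B$. The retraction theorem \cite[Theorem 5]{HTT}, which is the result we strengthen, has two parts:
\begin{enumerate}
\item if \eqref{GM} succeeds at $V$, then normalizing the rows of $V+A^\top\Theta$ indexed by $B$ gives the projection of $V$ onto $\cS_0$;
\item every regular point has a neighborhood on which \eqref{GM} succeeds.
\end{enumerate}
The size of the neighborhood is not specified, and success is not guaranteed for long steps or near singular points.

For one equation, the link with the geometric median appears in work of Cantarella et al.\ \cite{CCRS} on closed polygons and of Tang and Toh \cite{TTequi} on graph equipartition. Later work keeps some form of regularity. The solver RiNNAL+ \cite{HTTplus} avoids singular points by a random perturbation of the constraints. Hou, Tang, Toh and Wang \cite{HTTW} extend the dual approach to general affine-constrained proximal maps, and apply it to Burer--Monteiro projections under qualification and regularity assumptions. Chen, He and Huang \cite{CHH} replace the metric projection by limits of alternating projections, which are defined locally at a clean intersection.

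\subsection{Projection with additional columns}

Since RNNAL changes $r$ as it runs, it is natural to let the projection change $r$ too. For an integer $\tau\ge0$, define
\begin{align*}
\cS_\tau&:=\left\{[U,W]\in\R^{n\times(r+\tau)}:\ AU=C,\ AW=0,\ \|U_i\|^2+\|W_i\|^2=1\ \ (i\in B)\right\},\\
v_\tau(V)&:=\min\left\{\|U-V\|^2+\|W\|^2:\ [U,W]\in\cS_\tau\right\}.
\end{align*}
Thus $\cS_\tau$ corresponds to $\M_{r+\tau}$, and $v_\tau(V)$ is the squared distance from $[V,0]$ to it. All these problems share the semidefinite relaxation
\begin{equation}\label{CVX}
\vc(V):=\min\left\{\Tr X-2\ip VU+\|V\|^2:\
\begin{array}{l}
AU=C,\ AX=CU^\top,\\
X_{ii}=1\ \ (i\in B),
\end{array}\
\begin{pmatrix}I_r&U^\top\\U&X\end{pmatrix}\succeq0\right\}.\tag{CVX}
\end{equation}
We ask for the smallest $\tau$ that makes \eqref{CVX} exact for all $V$, and whether some other efficient method could work with a smaller $\tau$.

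Relaxations of this form are due to Beck \cite{Beck}, whose exactness theorem needs at least as many columns as quadratic constraints. The Barvinok--Pataki bound \cite{Bar,Pat} shows that $\tau\approx\sqrt{2|B|}$ is enough. The closest result is a rank bound of Tang and Toh \cite[Theorem 1.6(ii)]{TTsplr} for problems with sparse plus low-rank data. To our knowledge it has not been applied to the projection, but it implies that $\tau=m+1$ is enough, and it is tight for the class that they study. None of these results decides the complexity for $\tau\le m$, which includes the projection $\tau=0$ used in RNNAL.

\subsection{Summary of contributions}

Let $A_B$ consist of the columns of $A$ indexed by $B$, and put
\[
\rho:=\rank(A_B)\le m .
\]
\begin{enumerate}
\item We prove that $v_\tau(V)=\vc(V)$ for every $V$ and every $\tau\ge\rho$, with no constraint qualification (Theorem~\ref{thm-main}). For $V$ outside finitely many proper subspaces, \emph{every} optimal solution of \eqref{CVX} factors into a nearest point of $\cS_\rho$. For the other $V$, one more convex problem selects such a solution.
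\item We recover \cite[Theorem 5]{HTT} as a case in which the additional columns are not used, and we make its radius explicit (Proposition~\ref{prop-local}).
\item When the columns of the continuous variables have full row rank, we compute an $\eta$-optimal point of $\cS_\rho$ in time polynomial in the input length and $\log(1/\eta)$ (Theorem~\ref{thm-poly}). This class contains the smooth reformulation of \cite[Section 5.2]{HTT}.
\item On the same class, the problem is strongly NP-hard for each fixed $m\ge1$ and each $\tau<m$ (Theorem~\ref{thm-hard}). So the threshold is exactly $m$.
\item For $\tau=0$, the problem is NP-hard for one cardinality constraint and very short tangent steps from a singular point (Theorem~\ref{thm-sing}).
\end{enumerate}
The last two results show that, unless ${\rm P}={\rm NP}$, no efficiently solvable reformulation can dispense with locality or with regularity in \cite[Theorem 5]{HTT} while keeping $r$ unchanged.

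\subsection{Organization}

Section~\ref{sec-pre} fixes the notation. Section~\ref{sec-cvx} studies the convex reformulation, and Section~\ref{sec-hard} proves the hardness results. Section~\ref{sec-con} concludes.

\section{Notations and preliminaries}\label{sec-pre}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\ip\cdot\cdot$ for its inner product. The matrices $[P,P']$ and $[P;P']$ are horizontal and vertical concatenations. For $T\subseteq[n]$, the subscript $T$ selects \emph{columns} of a coefficient matrix such as $A$, and \emph{rows} of a matrix such as $U$, $V$ or $W$. We put $\bB:=[n]\setminus B$ and let $J$ be the orthogonal projector onto $\ker A$. We always assume that $r\ge1$ and that \eqref{CVX} is feasible. The latter holds as soon as some $\cS_\tau$ is nonempty.

A \emph{circuit} is a nonzero $w\in\ker A$ whose support is contained in $B$ and is minimal under inclusion. If $T\subseteq B$ and the columns of $A_T$ are dependent, then some circuit is supported in $T$. We call $V\in\R^{n\times r}$ \emph{generic} if $V^\top w\ne0$ for every circuit $w$. There are finitely many circuits up to scaling, so the nongeneric matrices lie in finitely many proper subspaces.

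\subsection{Preliminaries on the relaxation}

\begin{lemma}\label{lem-lift}
A pair $(U,X)$ is feasible for \eqref{CVX} with $\rank(X-UU^\top)\le\tau$ if and only if $X=UU^\top+WW^\top$ for some $[U,W]\in\cS_\tau$. Its objective value is then $\|U-V\|^2+\|W\|^2$. In particular, $v_\tau(V)\ge\vc(V)=v_n(V)$ for all $\tau$, and the optimal set of \eqref{CVX} is nonempty, convex and compact.
\end{lemma}
\begin{proof}
By the Schur complement, the semidefinite constraint says that $X-UU^\top=WW^\top$ for some $W$. Given $AU=C$, the equation $AX=CU^\top$ reads $AWW^\top=0$, that is, $AW=0$. The objective equals $\|U-V\|^2+\Tr(X-UU^\top)$, so its sublevel sets are compact.
\end{proof}

We also use the Fritz John multiplier rule. If a point minimizes a smooth function over an affine space subject to finitely many smooth equations, then a nontrivial linear combination of the gradients of the objective and of the equations is orthogonal to the direction of that space. This rule needs no regularity.

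\section{Convex reformulation of the metric projection}\label{sec-cvx}

In this section, we first prove exactness of \eqref{CVX}. We then compare it with \eqref{GM}, and finally turn it into a polynomial-time algorithm.

\subsection{Exactness without regularity}

Ranks of solutions are often bounded through the kernel of an optimal dual matrix; see, e.g., \cite{Sag}. Here a dual solution need not exist. We therefore apply the Fritz John rule to a decreasing sequence of row sets, in the spirit of facial reduction \cite{BW}.

\begin{lemma}\label{lem-rank}
Let $(U,X)$ be optimal for \eqref{CVX}. Suppose that $V$ is generic, or that $(U,X)$ maximizes $\ip\Omega U$ over the optimal set for some generic $\Omega\in\R^{n\times r}$. For $T\subseteq[n]$, put
\[
\cL_T:=\{w\in\range(X-UU^\top):\ w_i=0\ \ (i\notin T)\},\qquad \rho(T):=\rank(A_{T\cap B}).
\]
Then $\dim\cL_T\le\rho(T)$ for every $T\subseteq[n]$.
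\end{lemma}
\begin{proof}
We use induction on $|T|$. There is nothing to prove if $\cL_T=\{0\}$, which covers $T=\emptyset$. So let $\cL_T\neq\{0\}$.

Write $X-UU^\top=WW^\top$ with $W$ of full column rank. The subspace $\{z:Wz\in\cL_T\}$ has dimension $\dim\cL_T$. After multiplying $W$ on the right by an orthogonal matrix, we may therefore assume that $W=[W',W'']$ with $\range(W'')=\cL_T$.

Now freeze $W'$ and all rows outside $T$, and let only $(U_T,W''_T)$ vary. Require that $A_TU_T$, $A_TW''_T$ and the numbers $\|U_i\|^2+\|W''_i\|^2$, $i\in T\cap B$, keep their current values. Call the resulting set $\mathcal F$. By Lemma~\ref{lem-lift}, each point of $\mathcal F$ gives a feasible point of \eqref{CVX}. Hence the current point minimizes $\|U_T-V_T\|^2+\|W''_T\|^2$ on $\mathcal F$. The Fritz John rule gives $(\mu_0,\mu)\ne0$, with $\mu\in\R^T$ supported in $T\cap B$, and matrices $\Theta,\Phi$ such that
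\begin{equation}\label{eq-FJ}
DU_T=\mu_0V_T+A_T^\top\Theta,\qquad DW''_T=A_T^\top\Phi,\qquad D:=\mu_0I+\Diag(\mu).
\end{equation}

\emph{Step 1: we may assume $D\ne0$.} If $D=0$, then $\mu_0\neq0$, $T\subseteq B$ and $V_T=-A_T^\top\Theta/\mu_0$. Since $\{0\}\neq\cL_T\subseteq\ker A$, some circuit $w$ is supported in $T$, and it satisfies $V^\top w=0$. So $V$ is not generic, and the second hypothesis of the lemma applies.

In this case both $\|U_T\|^2+\|W''_T\|^2$ and $\ip{V_T}{U_T}=-\ip{\Theta}{A_TU_T}/\mu_0$ are constant on $\mathcal F$. Thus every point of $\mathcal F$ is optimal for \eqref{CVX}. It follows that the current point maximizes $\ip{\Omega_T}{U_T}$ on $\mathcal F$, or equivalently minimizes $\|U_T-\Omega_T\|^2+\|W''_T\|^2$ there. This gives \eqref{eq-FJ} with $\Omega$ in place of $V$ and with new multipliers. As $\Omega$ is generic, the preceding paragraph shows that the new $D$ is nonzero. The first equation of \eqref{eq-FJ} is not used again.

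\emph{Step 2: counting dimensions.} The set $T':=\{i\in T:D_{ii}=0\}$ is a proper subset of $T$. By \eqref{eq-FJ}, every $w\in\cL_T$ satisfies $Dw_T=A_T^\top\phi$ for some $\phi$. So the linear map $w\mapsto(Dw_T)_{T\cap B}$ sends $\cL_T$ into
\[
\{y\in\range(A_{T\cap B}^\top):\ y_{T'\cap B}=0\},
\]
a space of dimension $\rho(T)-\rho(T')$. If $w$ is in the kernel of this map, then
\[
\mu_0\sum_{i\in T\setminus B}w_i^2=w_T^\top Dw_T=\phi^\top A_Tw_T=0.
\]
Hence $D_{ii}w_i=\mu_0w_i=0$ for $i\in T\setminus B$ as well, and $w\in\cL_{T'}$. By the induction hypothesis,
\[
\dim\cL_T\le\dim\cL_{T'}+\rho(T)-\rho(T')\le\rho(T).\qedhere
\]
\end{proof}

The global version of the retraction theorem follows at once.

\begin{theorem}[Global projection]\label{thm-main}
Let $V\in\R^{n\times r}$ be arbitrary and let $\tau\ge\rho$.
\begin{itemize}
\item[(i)] We have $v_\tau(V)=\vc(V)$.
\item[(ii)] Let $\Omega$ be generic, and let $(U,X)$ maximize $\ip\Omega U$ over the optimal set of \eqref{CVX}. Then $X-UU^\top=WW^\top$ for some $W\in\R^{n\times\tau}$, and every such $[U,W]$ is a nearest point of $\cS_\tau$ to $[V,0]$.
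\item[(iii)] If $V$ is generic, then the conclusion of (ii) holds for every optimal solution of \eqref{CVX}.
\end{itemize}
\end{theorem}
\begin{proof}
In (ii) and (iii), Lemma~\ref{lem-rank} with $T=[n]$ gives $\rank(X-UU^\top)\le\rho$. By Lemma~\ref{lem-lift}, $[U,W]$ lies in $\cS_\tau$ and attains the lower bound $\vc(V)$. A pair as in (ii) exists by compactness, which proves (i).
\end{proof}

If the matrix already has enough unused columns, none need to be added.

\begin{corollary}\label{cor}
If $r\ge\rho+\max\{1,\rank[C;V]\}$, then $v_0(V)=\vc(V)$, and Theorem~\ref{thm-main} yields a projection of $V$ onto $\cS_0$ itself.
\end{corollary}
\begin{proof}
An orthogonal change of basis in $\R^r$ makes the last $\rho$ columns of $C$ and $V$ vanish. Apply Theorem~\ref{thm-main} to the first $r-\rho$ columns, with $\tau=\rho$ and with $\tau=\rho+n$.
\end{proof}

\begin{remark}
The objective of an RNNAL subproblem depends only on $\widehat R\widehat R^\top$, where $\widehat R=[e_1^\top;R]$. The rows of its gradient therefore lie in the row space of $\widehat R$. So Corollary~\ref{cor} covers gradient steps of every length from every point, regular or not, with $r\ge\rank(\widehat R)+\rho$.
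\end{remark}

\subsection{Relation to the geometric median problem}

Call a diagonal $n\times n$ matrix $D$ \emph{admissible} if $D_{ii}=1$ for all $i\notin B$. For $U\in\cS_0$, define
\[
\sigma(U):=\min\{\|J\Diag(\mu)U\|:\ \mu\in\R^n,\ \mu_\bB=0,\ \|\mu\|_\infty=1\}.
\]
Since $A$ has full row rank, $U$ is regular if and only if $\sigma(U)>0$. Being a minimum of $1$-Lipschitz functions, $\sigma$ is $1$-Lipschitz. Part (iii) below follows the multiplier estimate used by Cifuentes et al.\ \cite{CAPT} for general quadratic programs.

\begin{proposition}\label{prop-local}
Consider the condition
\begin{equation}\label{eq-cert}
D\bar U=V+A^\top\Theta\quad\text{with $\bar U\in\cS_0$, $D$ admissible, $\Theta\in\R^{m\times r}$}.
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{eq-cert} holds and $D$ is positive definite on $\ker A$, then $(\bar U,\bar U\bar U^\top)$ is the unique solution of \eqref{CVX}, and $[\bar U,0]$ is the unique projection of $[V,0]$ onto each $\cS_\tau$.
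\item[(ii)] Problem \eqref{GM} succeeds at $V$ if and only if \eqref{eq-cert} holds with $D$ positive definite on $\R^n$.
\item[(iii)] If $U^0\in\cS_0$ and $\|V-U^0\|<\sigma(U^0)/3$, then \eqref{GM} succeeds at $V$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) On $\cS_\tau$ we have $\|U\|^2+\|W\|^2=\ip{DU}U+\ip{DW}W+\Tr(I-D)$. Together with \eqref{eq-cert} and $A(U-\bar U)=0$, this gives
\[
\|U-V\|^2+\|W\|^2-\|\bar U-V\|^2=\ip{D(U-\bar U)}{U-\bar U}+\ip{DW}W .
\]
The columns of $U-\bar U$ and $W$ lie in $\ker A$, so the right-hand side is positive unless $[U,W]=[\bar U,0]$. Now use Lemma~\ref{lem-lift}.

(ii) Suppose that the rows $(V+A^\top\Theta)_i$, $i\in B$, are nonzero. Let $D$ be admissible with $D_{ii}$ equal to their norms, and put $\bar U=D^{-1}(V+A^\top\Theta)$. Then $\nabla G(\Theta)=A\bar U-C$, so $\Theta$ minimizes the convex function $G$ exactly when $\bar U\in\cS_0$. Every solution of \eqref{eq-cert} with $D\succ0$ has this form.

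(iii) Let $\bar U$ be a nearest point of $\cS_0$ to $V$. Then $\|\bar U-U^0\|<2\sigma(U^0)/3$, and hence $\sigma(\bar U)>\sigma(U^0)/3>\|V-\bar U\|$. So $\bar U$ is regular, and Lagrange's rule gives \eqref{eq-cert} with $D=I+\Diag(\mu)$ and $\mu_\bB=0$. Multiplying by $J$, we obtain
\[
\|\mu\|_\infty\,\sigma(\bar U)\le\|J\Diag(\mu)\bar U\|=\|J(V-\bar U)\|<\sigma(\bar U).
\]
Thus $D\succ0$, and (ii) applies.
\end{proof}

\begin{remark}
The Lagrangian dual function of \eqref{CVX} for the constraints $X_{ii}=1$ is
\[
\varphi(D)=\|V\|^2+\Tr(I-D)+\inf_{AU=C}\{\ip{DU}U-2\ip VU\},\qquad D\text{ admissible}.
\]
If $D$ is invertible and positive definite on $\ker A$, the infimum is attained at $U=D^{-1}(V+A^\top\Theta)$, where $AD^{-1}A^\top\Theta=C-AD^{-1}V$. Moreover, $\partial\varphi/\partial D_{ii}=\|U_i\|^2-1$. This is the linear system of one generalized Weiszfeld step in \cite{HTT}, except that up to $m$ weights may now be negative. So evaluating $\varphi$ and its gradient costs the same as that step and does not require forming $X$.
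\end{remark}

\subsection{Polynomial-time computation}

Theorem~\ref{thm-main} concerns exact solutions of \eqref{CVX}. We next show that approximate solutions suffice when $A_\bB$ has full row rank. In that case every point of every $\cS_\tau$ is regular. Indeed, if $A^\top\Theta+\Diag(\mu)Y=0$ with $Y\in\cS_\tau$ and $\mu_\bB=0$, then the rows in $\bB$ give $\Theta=0$, and the rows in $B$ then give $\mu=0$.

\begin{theorem}\label{thm-poly}
Let $A$, $C$, $V$ and $\eta\in(0,1)$ be rational with total encoding length $\ell$, and suppose that $A_\bB$ has full row rank. In time polynomial in $\ell$, one can compute a rational $Y\in\cS_\rho$ such that $\|Y-[V,0]\|^2\le v_\rho(V)+\eta$.
\end{theorem}
\begin{proof}
For given rows $Y_B$, the best choice of the other rows is
\[
Y_\bB=[V_\bB,0]+A_\bB^\dagger\big([C-A_\bB V_\bB,0]-A_BY_B\big).
\]
Put $M=A_\bB^\dagger A_B$ and $C'=A_\bB^\dagger(C-A_\bB V_\bB)$, so that $\ker M=\ker A_B$. In the rest of the proof we keep only the rows in $B$. Up to a constant, we must minimize
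\[
f(U,W)=\|MU-C'\|^2+\|MW\|^2-2\ip VU
\]
over matrices $[U,W]$ with unit rows. By Theorem~\ref{thm-main}, the minimum is the same whenever $W$ has at least $\rho$ columns.

\emph{Step 1: perturbation.} By Cramer's rule, each circuit can be scaled to an integer vector $w$ with $\|w\|_\infty\le K$, for a computable integer $K=2^{\ell^{O(1)}}$. For $a=((2K+1)^i)_{i\in B}$ we have $a^\top w\ne0$, since the last nonzero term dominates. Let $k$ be a common denominator of the entries of $V$. Choose a rational $\epsilon=2^{-\ell^{O(1)}}$ such that $\epsilon|a^\top w|<1/k$ for all these $w$, and such that replacing $V$ by $V+\epsilon ae_1^\top$ changes $f$ by at most $\eta/4$. After this replacement, the first entry of $V^\top w$ is nonzero for every circuit.

All data still have polynomial length. Hence there is a computable $\Lambda=2^{\ell^{O(1)}}\ge1$ with the following properties:
\begin{itemize}
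\item $\|V^\top w\|\ge\|w\|/\Lambda$ for every circuit $w$, and $\|M\|\le\Lambda$;
\item every $M_T$ with independent columns has smallest singular value at least $1/\Lambda$;
\item the second derivative of $f$ along unit-speed geodesics of the product of spheres is at most $\Lambda$.
\end{itemize}

\emph{Step 2: solving the relaxation.} Let $0<\zeta<1/(2n\Lambda)$. The function $f$ is affine in the block matrix $[I,U^\top;U,X]$, where $X=UU^\top+WW^\top$. This matrix ranges over the positive semidefinite matrices with unit diagonal and leading block $I_r$. That set has entries bounded by $1$ and, within its affine hull, contains the unit ball around the identity. The ellipsoid method \cite{GLS}, followed by a slight contraction toward the identity, therefore finds a rational feasible $(U,X)$ within $\zeta^4/\Lambda$ of the optimal value. The time is polynomial in $\ell$ and $\log(1/\zeta)$.

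\emph{Step 3: $X-UU^\top$ nearly has rank at most $\rho$.} Write $X-UU^\top=WW^\top$ with $W$ square. Since $\rank(MW)\le\rho$, we may take $W=[W',W'']$, where $W'$ has $\rho$ columns and $MW''=0$. A geodesic step against the Riemannian gradient shows that $\|\grad f\|^2\le2\Lambda(f-\min f)\le2\zeta^4$. Also, $\frac12\grad f=\frac12\nabla f+D[U,W]$ for a diagonal matrix $D$. Hence
\[
\|M^\top(MU-C')-V+DU\|\le\zeta^2,\qquad\|DW''\|\le\zeta^2 .
\]
Let $T=\{i\in B:|D_{ii}|\le\zeta\}$. A circuit $w$ supported in $T$ would satisfy
\[
\|V^\top w\|\le(\zeta^2+\zeta\sqrt n)\|w\|<\|w\|/\Lambda,
\]
which is impossible. So the columns of $M_T$ are independent. We have $\|W''_{B\setminus T}\|\le\zeta$ and $M_TW''_T=-M_{B\setminus T}W''_{B\setminus T}$, and thus $\|W''\|\le2\Lambda^2\zeta$.

\emph{Step 4: rounding.} By Step 3, the eigenvalues of $X-UU^\top$ other than the $\rho$ largest sum to at most $4\Lambda^4\zeta^2$. Compute, to polynomially many bits, a factor $\widetilde W$ with $\rho$ columns of a best rank-$\rho$ approximation of this matrix. The rows of $[U,\widetilde W]$ have norms within $2^{\ell^{O(1)}}\zeta$ of $1$. Replace them by nearby rational unit vectors, using stereographic projection. Altogether $f$ increases by at most $2^{\ell^{O(1)}}\zeta$. A choice $\zeta=2^{-\ell^{O(1)}}$ makes the errors of Steps 2 and 4 sum to at most $\eta/2$. The perturbation in Step 1 costs at most another $\eta/2$.
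\end{proof}

\section{Hardness below the threshold}\label{sec-hard}

In this section, we show that fewer than $m$ columns do not suffice. Both reductions make the projection problem \emph{maximize} a sum of distances over a sphere. The number $r$ is part of the input.

\subsection{A sum of distances that encodes set splitting}

An instance of \textsc{2-in-4-Sat} consists of four-element sets $S_1,\dots,S_L\subseteq[d]$, with $L\ge1$. A \emph{solution} is a vector $\chi\in\{\pm1\}^d$ with $\sum_{k\in S_l}\chi_k=0$ for all $l$. Deciding whether a solution exists is NP-complete by Schaefer's dichotomy theorem \cite{Sch}. Repeated variables within a clause are not needed, because the clauses $\{k,a,b,c\}$ and $\{k',a,b,c\}$, with new variables $a,b,c$, express $\chi_k=\chi_{k'}$.

Let $f_1,\dots,f_d$ be the standard basis of $\R^d$ and put $w_l=\frac12\sum_{k\in S_l}f_k$. Let $P$ be the list of the $d+L$ unit vectors $f_k$ and $w_l$, and let $N:=2(d+L)\ge10$. We regard $\R^d$ as a coordinate subspace of the space in which the rows live. For a row vector $\lambda$ and for $u\in\R^d$, define
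\[
h(\lambda):=\sum_{p\in P}\big(\|\lambda+p\|+\|\lambda-p\|\big),\qquad
E(u):=\sum_{k=1}^d\Big(u_k^2-\frac1d\Big)^2+\sum_{l=1}^L\ip{w_l}u^2 .
\]

\begin{lemma}\label{lem-E}
If the instance has no solution, then $E(u)\ge1/(4d^2)$ for all $u\in\R^d$.
\end{lemma}
\begin{proof}
Choose $\chi\in\{\pm1\}^d$ with $\chi_ku_k\ge0$. Then $|u_k-\chi_k/\sqrt d|\le\sqrt d\,|u_k^2-1/d|$, so $\|u-\chi/\sqrt d\|\le\sqrt{dE(u)}$. Some $l$ has $|\ip{w_l}\chi|\ge1$. Hence $1/\sqrt d\le|\ip{w_l}u|+\sqrt{dE(u)}\le2\sqrt{dE(u)}$.
\end{proof}

For $0\le s\le1/4$, put
\[
\psi(s):=\sqrt{1+2\sqrt s}+\sqrt{1-2\sqrt s}=2-s-\tfrac54s^2-\cdots .
\]
All nonconstant coefficients of this binomial series are negative. Therefore $\psi(s)\le2-s$, and $\psi(s)+s^2$ is concave. For a unit vector $p$ we have
\begin{equation}\label{eq-pair}
\|\lambda+p\|+\|\lambda-p\|=\nu\,\psi\big(\ip\lambda p^2/\nu^4\big),\qquad\nu:=\sqrt{1+\|\lambda\|^2}.
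\end{equation}

\begin{lemma}\label{lem-h}
Suppose that the component of $\lambda$ in $\R^d$ is $tu$, where $0<t\le\|\lambda\|$ and $\|u\|\le1$. Put $\omega=t^2/\nu^4$. Then
\[
h(\lambda)\le\nu\left(d\,\psi(\omega/d)+2L+4\omega(1-\|u\|^2)-\omega^2E(u)\right),
\]
with equality if $u=\chi/\sqrt d$ for a solution $\chi$.
\end{lemma}
\begin{proof}
We have $\omega\le1/4$ and $d\ge4$, so $s_0:=\omega/d\le1/16$. Concavity of $\psi$ gives
\[
\psi'(s_0)\ge\frac{\psi(1/4)-\psi(s_0)}{1/4-s_0}\ge\frac{\sqrt2-2}{3/16}>-4 .
\]
Concavity of $\psi(s)+s^2$ gives $\psi(s)\le\psi(s_0)+\psi'(s_0)(s-s_0)-(s-s_0)^2$. Summing this over $s=\omega u_k^2$, we get
\[
\sum_k\psi(\omega u_k^2)\le d\,\psi(s_0)+4\omega(1-\|u\|^2)-\omega^2\sum_k(u_k^2-1/d)^2 .
\]
In addition, $\psi(\omega\ip{w_l}u^2)\le2-\omega^2\ip{w_l}u^2$. Now apply \eqref{eq-pair}. The equality case follows by substitution.
\end{proof}

\subsection{Smooth varieties}

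\begin{theorem}\label{thm-hard}
Fix integers $m>\tau\ge0$. It is NP-hard to approximate $v_\tau(V)$ within an additive error $1/(100r^2)$. This holds even if $C=0$, $A_\bB=I_m$, and all numerators and denominators in $A$ and $V$ are polynomially bounded in $n$.
\end{theorem}
\begin{proof}
We may assume $m=\tau+1$, since further equations can fix new continuous rows at zero. Let $r=d$, so that the rows live in $\R^d\oplus\R^{m-1}$. Let $g_1,\dots,g_m$ be the standard basis of $\R^m$ and let $K=64$. The instance has the following indices $i$, where the numbers $\alpha_j$ are chosen in Step 3.
\begin{center}
\begin{tabular}{clccc}
\toprule
type & one index $i$ for each & column $i$ of $A$ & row $V_i$ & $i\in B$\\
\midrule
(a) & $p\in P$ and sign & $g_m$ & $\pm p$ & yes\\
(b) & $j<m$, $k\in[d]$ and sign & $Kg_j$ & $\pm Kf_k$ & yes\\
(c) & $j<l\le m$ and sign & $K(g_j\pm g_l)$ & $0$ & yes\\
(d) & $j\le m$ & $-\alpha_jg_j$ & $0$ & yes\\
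(e) & $j\le m$ & $g_j$ & $0$ & no\\
\bottomrule
\end{tabular}
\end{center}
Types (b) and (c) use up the additional columns, and type (a) encodes the instance.

\emph{Step 1: reduction to the rows of type (d).} For $Y\in\cS_\tau$, denote its rows of types (d) and (e) by $\theta_j$ and $s_j$. Then
\[
\|Y-[V,0]\|^2=|B|+\|V\|^2-2F(Y),\qquad F(Y):=\ip{[V,0]}Y-\frac12\sum_j\|s_j\|^2 .
\]
Put $\Theta=[\theta_1;\dots;\theta_m]$ and $Z=[V,0]+A^\top\Theta$. Let $\Gamma(\Theta)$ be the sum of $\|Z_i\|$ over types (a)--(c). Since $AY=0$, we have $\ip{[V,0]}Y=\ip ZY$. In this inner product, type (d) contributes $-\sum_j\alpha_j$ and type (e) contributes $\sum_j\ip{\theta_j}{s_j}$. Consequently,
\begin{equation}\label{eq-F}
F(Y)\le\Gamma(\Theta)+\frac m2-\sum_j\alpha_j-\frac12\sum_j\|s_j-\theta_j\|^2,
\end{equation}
with equality if $Y_i=Z_i/\|Z_i\|$ for all $i$ of types (a)--(c).

\emph{Step 2: an upper bound on $\Gamma$.} Let $\theta_j=(x_j,y_j)\in\R^d\oplus\R^{m-1}$ be any unit vectors, and put
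\[
\Delta:=\sum_{j<m}\|x_j\|^2+\sum_{j<l\le m}\ip{\theta_j}{\theta_l}^2 .
\]
We claim that $\|y_m\|^2\le16\Delta$. This is clear if $m=1$ or $\Delta\ge1/16$. Otherwise, the Gram matrix of $y_1,\dots,y_{m-1}$ is that of the $\theta_j$ minus that of the $x_j$. Its eigenvalues are thus at least $1-\sqrt{2\Delta}-\Delta\ge1/2$. The matrix with rows $y_1,\dots,y_{m-1}$ is square, so
\[
\|y_m\|^2\le2\sum_{j<m}\ip{y_j}{y_m}^2=2\sum_{j<m}\big(\ip{\theta_j}{\theta_m}-\ip{x_j}{x_m}\big)^2\le4\Delta,
\]
which proves the claim.

Apply Lemma~\ref{lem-h} with $\lambda=\theta_m$, $t=1$ and $u=x_m$. It shows that type (a) contributes
\[
h(\theta_m)\le h^*+\sqrt2\big(\|y_m\|^2-E(x_m)/16\big),\qquad h^*:=\sqrt2\big(d\,\psi(1/(4d))+2L\big).
\]
By \eqref{eq-pair} and $\psi(s)\le2-s$, a pair of type (b) contributes at most $\sqrt2(2K-16\ip{\theta_j}{f_k}^2)$. A pair of type (c) contributes at most $\sqrt2(2K-16\ip{\theta_j}{\theta_l}^2)$. Adding these bounds and using the claim, we obtain
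\begin{equation}\label{eq-Gamma}
\Gamma(\Theta)\le\Gamma^*-\frac{\sqrt2}{16}E(x_m),\qquad\Gamma^*:=h^*+2\sqrt2K\Big((m-1)d+\binom m2\Big).
\end{equation}

\emph{Step 3: the two cases.} Put
\[
\kappa_j=\sqrt2K(d+m-1)\quad(j<m),\qquad\kappa_m=\sqrt2K(m-1)+h^*/2 .
\]
Let $\alpha_j$ be an integer multiple of $1/(10md)$ with $|\alpha_j-\kappa_j-1|\le1/(10md)$, and set $F^*:=\Gamma^*+m/2-\sum_j\alpha_j$.

If there is no solution, then \eqref{eq-F}, \eqref{eq-Gamma} and Lemma~\ref{lem-E} give $\max F\le F^*-\sqrt2/(64d^2)$.

If $\chi$ is a solution, let $\theta_1,\dots,\theta_{m-1}$ be the standard basis of $\R^{m-1}$ and let $\theta_m=\chi/\sqrt d$. Then $\Gamma(\Theta)=\Gamma^*$, so $\Theta$ maximizes $\Gamma$ over a product of spheres. No $Z_i$ of types (a)--(c) vanishes, so $\Gamma$ is differentiable there, and $\nabla_{\theta_j}\Gamma$ is a multiple of $\theta_j$. For unit vectors $\theta\neq-p$, we have $\ip\theta{\theta+p}/\|\theta+p\|=\frac12\|\theta+p\|$. The multiple is therefore half the sum of the terms of $\Gamma$ that involve $\theta_j$, which is $\kappa_j$.

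Define $Y$ by $Y_i=Z_i/\|Z_i\|$ for types (a)--(c), by $\theta_j$ for type (d), and by $s_j=(\alpha_j-\kappa_j)\theta_j$ for type (e). Row $j$ of $AY$ equals $\nabla_{\theta_j}\Gamma-\alpha_j\theta_j+s_j=0$, so $Y\in\cS_\tau$. Equality holds in \eqref{eq-F}, and hence
\[
\max F\ge F^*-\frac12\sum_j(\alpha_j-\kappa_j-1)^2\ge F^*-\frac1{200d^2}.
\]

The resulting bounds on $v_\tau(V)$ in the two cases differ by more than $1/(30d^2)$. Since $F^*$ can be computed to any required accuracy in polynomial time, an error of $1/(100d^2)$ suffices to decide the instance.
\end{proof}

\begin{remark}
The bound $\tau\ge\rho$ in Theorem~\ref{thm-main} is also sharp without any complexity assumption. In the construction above, allow $m$ additional columns and let $\theta_1,\dots,\theta_m$ be their standard basis. Every pair in $\Gamma$ then takes its largest possible value, so this point maximizes $\Gamma$, and $\Gamma(\Theta)>\Gamma^*$. Write $\nabla_{\theta_j}\Gamma=\kappa'_j\theta_j$ and choose $\alpha_j=\kappa'_j+1$. The construction in Step 3 gives a point of $\cS_m$ with $F>F^*$. On the other hand, \eqref{eq-F} and \eqref{eq-Gamma} give $F\le F^*$ on $\cS_{m-1}$. Thus $\rho=m$ and $v_{m-1}(V)>\vc(V)$.
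\end{remark}

\subsection{Short steps from a singular point}

We now take $B=[n]$ and the single equation $e^\top x=n-1$, so that $A=e^\top$ and $C=(n-2)e_1^\top$. The binary point $(1,\dots,1,0)$ corresponds to the singular point $\bar U:=(1,\dots,1,-1)^\top e_1^\top$. We call $H$ \emph{tangent} at $\bar U$ if it satisfies the linearized constraints $e^\top H=0$ and $\ip{H_i}{\bar U_i}=0$ for all $i$.

\begin{theorem}\label{thm-sing}
Fix an integer $c\ge1$. For this variety, it is NP-hard to approximate $v_0(\bar U+n^{-c}H)$ within an additive error $n^{-73c}$, even if $H$ is tangent at $\bar U$ and has entries in $\{0,\pm\frac12,\pm1\}$.
\end{theorem}
\begin{proof}
Let $n=N+1$, $r=d+1$ and $\epsilon=n^{-c}$. The rows live in $\R\oplus\R^d$. Let the first $N$ rows of $H$ be the vectors $\pm p$, $p\in P$, and let its last row be zero. Then $H$ is tangent at $\bar U$ and $\|H\|^2=N$. Put $V=\bar U+\epsilon H$.

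\emph{Step 1: reduction to the last row.} For $U\in\cS_0$, write $U_n=-(1-\delta,\beta u)$, where $\delta\in[0,2]$, $\beta=\sqrt{2\delta-\delta^2}$ and $u\in\R^d$ is a unit vector. The other rows sum to
\begin{equation}\label{eq-z}
z=(N-\delta,\beta u),\qquad\text{and}\qquad N^2-\|z\|^2=2(N-1)\delta .
\end{equation}
It follows that $\|U-\bar U\|^2=4\delta$ and
\[
\|U-V\|^2=\epsilon^2N-2F(U),\qquad F(U):=\epsilon\ip HU-2\delta .
\]
Since $\ip HU=\ip H{U-\bar U}\le2\sqrt{N\delta}$ and $\epsilon^2N\le1$, we have
\begin{equation}\label{eq-out}
F(U)\le\epsilon^2/2\quad\text{if }\delta\notin[\delta_0,1],\qquad\delta_0:=\epsilon^2/(16N).
\end{equation}
Moreover, for every row vector $\lambda$,
\begin{equation}\label{eq-weak}
\ip HU=\sum_{i\le N}\ip{H_i+\lambda}{U_i}-\ip\lambda z\le h(\lambda)-\ip\lambda z .
\end{equation}

\emph{Step 2: a comparison problem in two variables.} Define
\[
\bar h(\xi,t):=d\sum_{\pm}\big\|\big(\xi,\ t\pm d^{-1/2},\ \sqrt{1-1/d}\big)\big\|+2L\,\|(\xi,t,1)\|,\qquad\nu:=\|(\xi,t,1)\| .
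\]
For $t>0$ and a unit vector $u$, Lemma~\ref{lem-h} reads
\begin{equation}\label{eq-hbar}
h(\xi,tu)\le\bar h(\xi,t)-t^4\nu^{-7}E(u),
\end{equation}
with equality if $\sqrt d\,u$ is a solution. The function $\bar h$ is smooth, convex and even in $t$, and $\bar h(0,0)=N$. Since $1-1/d\ge3/4$, it also satisfies
\begin{equation}\label{eq-bounds}
0\le\partial_t^2\bar h\le2N,\qquad\bar h(\xi,t)\ge N\,\|(\xi,t,\sqrt3/2)\| .
\end{equation}
For $\delta\in[\delta_0,1]$, put
\[
g(\delta):=\min_{\xi,t}\{\bar h(\xi,t)-(N-\delta)\xi-\beta t\},\qquad F^*:=\sup_{\delta\in[\delta_0,1]}\{\epsilon g(\delta)-2\delta\}.
\]

By \eqref{eq-z}, $N-\|z\|\ge\delta_0/2$. So the function being minimized is at least $\frac{\delta_0}2\|(\xi,t)\|$, and it equals $N$ at the origin. Hence a minimizer exists, and it has $\nu\le3N/\delta_0$. At a minimizer, $\partial_t\bar h=\beta\ge\sqrt{\delta_0}$. Since $\partial_t\bar h(\xi,0)=0$, \eqref{eq-bounds} gives $t\ge\sqrt{\delta_0}/(2N)$. Using $2d\le N$, we conclude that every minimizer satisfies
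\begin{equation}\label{eq-gap}
\frac{\epsilon\,t^4\nu^{-7}}{4d^2}\ge\gamma:=\frac{\epsilon\,\delta_0^9}{(3N)^{13}} .
\end{equation}
Finally, \eqref{eq-z}, \eqref{eq-bounds} and the Cauchy--Schwarz inequality give
\[
g(\delta)\ge\tfrac{\sqrt3}2\sqrt{N^2-\|z\|^2}\ge3\sqrt\delta .
\]
Taking $\delta=\epsilon^2$ shows that $F^*\ge\epsilon^2\ge\epsilon^2/2+\gamma$.

\emph{Step 3: the two cases.} Suppose that there is no solution, and let $U\in\cS_0$. If $\delta\notin[\delta_0,1]$, then $F(U)\le F^*-\gamma$ by \eqref{eq-out}. Otherwise, let $(\xi,t)$ attain $g(\delta)$ and use $\lambda=(\xi,tu)$ in \eqref{eq-weak}. By \eqref{eq-hbar}, \eqref{eq-gap} and Lemma~\ref{lem-E}, we again get $F(U)\le F^*-\gamma$.

Suppose that $\chi$ is a solution. Put $u=\chi/\sqrt d$, fix $\delta\in[\delta_0,1]$, and let $(\xi,t)$ attain $g(\delta)$. The point $\lambda=(\xi,tu)$ differs from all $\pm p$, so $h$ is differentiable there. By \eqref{eq-hbar}, the function $(\xi',x)\mapsto\bar h(\xi',\|x\|)-h(\xi',x)$ is nonnegative near $\lambda$ and vanishes at $\lambda$. Therefore
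\[
\nabla h(\lambda)=(\partial_\xi\bar h,\ \partial_t\bar h\cdot u)=(N-\delta,\beta u)=z .
\]
This says that the unit rows $U_i=(H_i+\lambda)/\|H_i+\lambda\|$, $i\le N$, sum to $z$. Together with $U_n=-(1-\delta,\beta u)$, they form a point of $\cS_0$ with equality in \eqref{eq-weak}. So $F(U)=\epsilon g(\delta)-2\delta$, and $\max F\ge F^*$.

The resulting bounds on $v_0(V)$ differ by $2\gamma$. Since $n\ge11$, we have $\gamma\ge n^{-19c-53}\ge11\,n^{-73c}$. The number $F^*$ is a max--min of an explicit function of three variables over a box, and both the size of the box and the Lipschitz constant are $n^{O(c)}$. A grid of polynomial size thus computes $F^*$ within $\gamma/10$. Hence the stated accuracy decides the instance.
\end{proof}

\begin{remark}
Here $\rho=1$. By Theorem~\ref{thm-main}, one additional column makes the projection convex for these instances, and likewise for every knapsack constraint.
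\end{remark}

\section{Conclusion}\label{sec-con}

We have determined how many additional columns make the metric projection in RNNAL a convex problem. The worst-case answer is $m$, the number of linear equations. With that many columns, the reformulation is exact at every matrix and needs no regularity, and it agrees with the geometric median reformulation of \cite{HTT} wherever the latter succeeds. With one column fewer, the projection is NP-hard even on smooth varieties. Our hardness results let $r$ grow and do not address fixed $r$. We have also not tested numerically whether a rank-increasing projection speeds up RNNAL near singular solutions.

\begin{thebibliography}{99}
\small

\bibitem{Bar} A.~I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 13:189--202, 1995.

\bibitem{Beck} A.~Beck. Quadratic matrix programming. \emph{SIAM J. Optim.}, 17:1224--1238, 2007.

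\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{BM} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 95:329--357, 2003.

\bibitem{CCRS} J.~Cantarella, K.~Chapman, P.~Reiter, and C.~Shonkwiler. Open and closed random walks with fixed edgelengths in $\R^d$. arXiv:1806.00079, 2018.

\bibitem{CHH} S.~Chen, Y.~He, and W.~Huang. Retractions by alternating projections. arXiv:2605.17384, 2026.

\bibitem{CAPT} D.~Cifuentes, S.~Agarwal, P.~A. Parrilo, and R.~R. Thomas. On the local stability of semidefinite relaxations. \emph{Math. Program.}, 193:629--663, 2022.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HTT} D.~Hou, T.~Tang, and K.-C. Toh. A low-rank augmented Lagrangian method for doubly nonnegative relaxations of mixed-binary quadratic programs. arXiv:2502.13849, 2025.

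\bibitem{HTTplus} D.~Hou, T.~Tang, and K.-C. Toh. RiNNAL+: a Riemannian ALM solver for SDP-RLT relaxations of mixed-binary quadratic programs. arXiv:2507.13776, 2025.

\bibitem{HTTW} D.~Hou, T.~Tang, K.-C. Toh, and S.~Wang. On the efficient computation of proximal operators of affine-constrained nonconvex functions. arXiv:2602.23626, 2026.

\bibitem{Pat} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23:339--358, 1998.

\bibitem{Sag} G.~Sagnol. A class of semidefinite programs with rank-one solutions. arXiv:0909.5577, 2009.

\bibitem{Sch} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proc. 10th ACM Symposium on Theory of Computing}, pages 216--226, 1978.

\bibitem{TTequi} T.~Tang and K.-C. Toh. Solving graph equipartition SDPs on an algebraic variety. arXiv:2112.04256, 2021.

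\bibitem{TTsplr} T.~Tang and K.-C. Toh. Exploring chordal sparsity in semidefinite programming with sparse plus low-rank data matrices. arXiv:2410.23849, 2024.

\end{thebibliography}

\end{document}
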